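\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rz}{\mathrm{R}}
\DeclareMathOperator{\pieces}{pieces}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp bounds on the number of affine pieces of neural networks\\ trained with round-off errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ReLU networks trained by gradient descent with randomly perturbed gradients, the model of round-off introduced by Karner, Kazeev and Petersen. They bounded the number of affine pieces of one iterate along one line, with probability $1/2$. We prove a bound that holds with probability $1-\delta$ for \emph{all iterates and all lines at once}. It extends to affine slices of every dimension, including the whole input cube. The price of this uniformity is smaller than every power of the iteration count, of $1/\delta$ and of the original bound. Moreover, a logarithmic number of neurons may violate the original hypotheses without destroying the polynomial estimate. A construction in the same model shows that, for one step, our bound is \emph{optimal up to logarithmic factors} for every fixed input dimension, every slice dimension and every confidence level.
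\end{abstract}

\noindent\textbf{Keywords:} ReLU networks, affine pieces, perturbed gradient descent, tail bounds.

\smallskip\noindent\textbf{Mathematics Subject Classification:} 68T07, 65G50, 60E15.

\section{Introduction}

A ReLU network can have exponentially many affine pieces in its depth \cite{MPCB,Tel}, and the standard constructions of high-order approximations rely on this \cite{Yar}. Karner, Kazeev and Petersen \cite{KKP} argued that round-off in backpropagation keeps gradient descent from maintaining such networks. Their main theorem gives a polynomial bound on the number of pieces of a given iterate along a given line, valid with probability $1/2$.

That theorem allows a typical training run to contain iterates with far more pieces. It also allows every iterate to have exponentially many pieces along some line depending on the round-off errors. In this work we bound all iterates on all lines and slices simultaneously, and we determine how large the exceptional values can be after one step. We first recall the model and give an example that explains the form of the answer.

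Throughout, $\log$ is the logarithm to base $2$.

\subsection{Round-off as noise in the biases}

In \cite{KKP}, every computed gradient carries a random relative error of size $\varepsilon$. If $u_i$ is the gradient with respect to the bias of neuron $i$ and $\lambda$ is the step size, the new bias is uniformly distributed on an interval of length $\lambda\varepsilon|u_i|$. For a network with $N$ neurons and $L$ layers, two hypotheses are imposed.
\begin{itemize}
\item[(A)] The reciprocals of the non-zero $|u_i|$ sum to at most $c_0N^\nu$, and neurons with $u_i=0$ are dead.
\item[(B)] All preactivations are $1$-Lipschitz functions of the input.
\end{itemize}
For a segment $\kappa$, put $M=\diam(\kappa)\,c_0N^\nu/(\lambda\varepsilon)$. Then \cite[Theorem~3.4]{KKP} gives
\begin{equation}\label{eq:old}
\E\big[\text{number of pieces on }\kappa\big]\le 1+2L\ln(N)\,M,
\end{equation}
and \cite[Theorem~3.6]{KKP} follows by Markov's inequality. Extending this argument to $T$ iterations and confidence $1-\delta$ costs a factor $T/\delta$.

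\subsection{Folding under noise}\label{sec:example}

Starting from $z_0(x)=x$ on $[0,1]$, the folds $z_t=|z_{t-1}-2^{-t}|$ produce a $1$-Lipschitz function with $2^t$ pieces and amplitude $2^{-t}$. Suppose that each folding point is moved at random by about $2^{-s}$. Heuristically, the first $s$ folds still double the number of pieces, whereas fold $s+\ell$ does so with probability about $2^{-\ell}$. A gain of a factor $2^r$ then has probability about $2^{-r^2/2}$.

We will show that no architecture does essentially better. In higher dimensions there is a second effect: the input coordinates transversal to a line can cancel the noise, so that some lines gain such a factor with certainty.

\subsection{Contribution}

Our bounds are expressed through the \emph{sensitivity} of a step (Definition~\ref{def:sens}). It adds up, over the neurons, the ratio of the Lipschitz constant to the noise level. Under (A) and (B) it is at most the number $M$ above, with $\kappa$ replaced by the domain in question.

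\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]
Fix $1\le k\le d$, and let $M_n\ge1$ bound the sensitivity of step $n$. With probability at least $1-\delta$, for every $n$ and every $k$-dimensional affine slice of $[0,1]^d$, the number of pieces of the $n$-th iterate on the slice is at most
\[
M_n^k\cdot 2^{\sqrt{2k\,((d-k)\log M_n+\log(n^2/\delta))}},
\]
up to logarithmic factors. For a single step, this bound is attained up to logarithmic factors.
\end{theorem}

This strengthens the main theorem of \cite{KKP} in four respects.
\begin{itemize}
\item \textbf{Probability and time.} On a given line, the number of pieces reaches $2^x(1+M)$ with probability at most $2^{-x^2/2}$, whatever the depth and width (Theorem~\ref{thm:line}). The factor $T/\delta$ becomes $2^{\sqrt{2\log(T/\delta)}}$. For $T=10^6$ and $\delta=10^{-3}$, this is about $213$ instead of $10^9$.
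\item \textbf{Space.} The slice may be chosen after training. For fixed $d$ and $\delta$, one step yields at most $M^{1+o(1)}$ pieces on the worst line and $O(M^d)$ on the cube (Theorem~\ref{thm:slices}).
\item \textbf{Hypotheses.} Neither (A) nor (B) is assumed. The bound uses the sensitivities that actually occur in the run, and at each step a few neurons, chosen with hindsight, may be left out.
\item \textbf{Optimality.} The square-root term in the exponent is necessary for one step, including its constant. In particular, for $d\ge2$ the worst line can exceed the mean on every given line by more than any power of $\log M$.
\end{itemize}
As in \cite{KKP}, these statements concern a probabilistic model of round-off and not bit-exact arithmetic.

\subsection{Related work}

The model and the question come from \cite{KKP}. The underlying observation, that a function of small variation rarely crosses a random bias, is due to Hanin and Rolnick. For random parameters with densities, they bound the \emph{expected} number of regions on a fixed curve \cite{HR1} and in a cube \cite[Theorem~5]{HR2}. Their bound on a curve has no factor $L\ln N$, so we do not regard the removal of that factor from \eqref{eq:old} as new. The same applies to the order $M^d$ on the cube at constant confidence. See \cite[Section~6.3]{PZ} for a textbook account, and \cite{GEU,PM,OH2} for further results on expected numbers and densities of regions.

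The probability of obtaining many regions is raised as a question in \cite[Section~2.5]{MPCB}, and \cite{HR2} suggests that depth shows in the fluctuations of the count. The closest work on tails is by \"Ozkan and Hirsch \cite{OH1}. They prove large-deviation estimates for the exponential growth rate of the number of pieces of i.i.d.\ compositions, also for the worst line. Their perturbed tent maps have exponentially growing derivatives and keep exponentially many pieces under small noise. We know of no earlier depth-independent tail bound of the type proved here, and of no sharp polynomial bound for the worst line.

We use several known devices. Counting the neurons that change sign on a small box is common in verification \cite{Wang} and as a measure of local complexity \cite{HBB}. Folding is taken from \cite{MPCB,Tel}. Sawtooth functions of increasing frequency are used as a space-filling curve in \cite{BT}.

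\section{Framework}

We recall the setting of \cite[Section~2]{KKP} and then define the sensitivity.

\begin{definition}
A \emph{neural network} (NN) with $L\ge2$ layers is a sequence $\Phi=((A_j,b_j))_{j=1}^L$ with $A_j\in\R^{N_j\times N_{j-1}}$, $b_j\in\R^{N_j}$, $N_0=d$ and $N_L=1$. With $\varrho(t)=\max\{0,t\}$, set
\[
x^{(0)}=x,\qquad x^{(j)}=\varrho(A_jx^{(j-1)}+b_j)\quad(1\le j<L),\qquad \Rz(\Phi)(x)=A_Lx^{(L-1)}+b_L .
\]
The entries of $A_jx^{(j-1)}+b_j$ with $j<L$, viewed as functions of $x$, are the \emph{preactivations}. There are $H=N_1+\dots+N_{L-1}$ hidden neurons and $N=d+H+1$ neurons in total.
\end{definition}

\begin{definition}
For a convex set $C$, let $\pieces(f,C)$ be the least number of convex sets with union $C$ on each of which $f$ is affine. A \emph{domain of dimension $p$} is a compact convex set $F\subset[0,1]^d$ whose affine hull has dimension $p\ge1$. For $1\le k\le p$, let
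\[
\pieces_k(f,F)=\sup_E\ \pieces(f,F\cap E),
\]
where $E$ ranges over the $k$-dimensional affine subspaces of that hull.
\end{definition}

On a segment, $\pieces$ is the number of maximal intervals on which $f$ is affine, the quantity estimated in \cite{KKP}. Probabilities involving $\pieces_k$ may be read as outer probabilities of the exceptional events; the proofs provide measurable events.

\begin{definition}[Perturbed gradient descent]\label{def:gd}
Fix a differentiable loss and finitely many samples. For a sample $(x,y)$, let $u_L(x,y)$ be the derivative of the loss with respect to the output $\Rz(\Phi)(x)$, and let
\[
u_j(x,y)=G_j(x)A_{j+1}^Tu_{j+1}(x,y)\qquad(1\le j<L).
\]
Here $G_j(x)$ is diagonal, with entry $1$ where the preactivation is non-negative and $0$ elsewhere. Let $u_j^b$ and $U_j^w$ be the means over the samples of $u_j(x,y)$ and $u_j(x,y)(x^{(j-1)})^T$. For a step size $\lambda>0$ and $\varepsilon_1,\dots,\varepsilon_L>0$, the \emph{perturbed update} $\widehat\Phi$ has the parameters
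\[
\widehat A_j=A_j-\lambda(\mathrm{Id}+\varepsilon_j\Theta_j^w)U_j^w,\qquad
\widehat b_j=b_j-\lambda(\mathrm{Id}+\varepsilon_j\Theta_j^b)u_j^b .
\]
The matrices $\Theta_j^w,\Theta_j^b$ are diagonal, and all their diagonal entries are independent and uniform on $[-1/2,1/2]$.

A \emph{training sequence} $(\Phi_n)_{n\ge0}$ starts from an arbitrary, possibly random, NN $\Phi_0$. Each $\Phi_n$ is the perturbed update of $\Phi_{n-1}$, with step size $\lambda_n$ and perturbations independent of the past.
\end{definition}

Consider one step from a fixed $\Phi$. Number the hidden neurons $i=1,\dots,H$ layer by layer, and let $\eta_i$ be the preactivation of neuron $i$ in $\widehat\Phi$. If this neuron lies in layer $j$, we write $u_i$ for its entry of $u_j^b$. Its new bias is uniform on an interval of length
\[
\sigma_i=\lambda\varepsilon_j|u_i|.
\]
We say that neuron $i$ \emph{switches} on a set if $\eta_i$ takes both a positive and a negative value there.

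\begin{definition}[Sensitivity]\label{def:sens}
For a domain $F$, let
\[
a_i=\begin{cases}
\diam(F)\Lip(\eta_i|_F)/\sigma_i&\text{if }\sigma_i>0,\\
0&\text{if $\sigma_i=0$ and $i$ does not switch on $F$},\\
\infty&\text{otherwise.}
\end{cases}
\]
For $I\subset\{1,\dots,H\}$, the \emph{sensitivity outside $I$} is $S(F,I)=\sum_{i\notin I}a_i$. We write $S_n(F,I)$ for its value in step $n$ of a training sequence.
\end{definition}

We now state the hypotheses of \cite[Assumptions~2.6 and~2.7]{KKP} precisely. Hypothesis (A) says that $\sum_{u_i\ne0}|u_i|^{-1}\le c_0N^\nu$, and that $u_i=0$ implies $\eta_i\le0$ on $[0,1]^d$. Hypothesis (B) says that every $\eta_i$ is $1$-Lipschitz on $[0,1]^d$. It refers to the updated network, as it does in the proofs of \cite{KKP}. Together they imply
\begin{equation}\label{eq:AB}
S(F,\emptyset)\le \diam(F)\,\frac{c_0N^\nu}{\lambda\hat\varepsilon},\qquad \hat\varepsilon=\min_j\varepsilon_j .
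\end{equation}

\section{Uniform bounds on the number of affine pieces}

We treat a single neuron, then a single step, and finally the whole training sequence. The longer proofs are in the appendix.

\subsection{Pieces created by one neuron}

Let $\F_i$ be the $\sigma$-algebra generated by all updated weights and the updated biases of neurons $1,\dots,i$.

\begin{lemma}\label{lem:one}
The number $a_i$ is $\F_{i-1}$-measurable. Let $C\subset F$ be a fixed set, or a segment with $\F_{i-1}$-measurable endpoints. On the event $\{a_i<\infty\}$,
\[
\PP(i\text{ switches on }C\mid\F_{i-1})\le a_i\,\frac{\diam C}{\diam F}.
\]
\end{lemma}

\begin{proof}
Write $\eta_i=g+\beta$, where $\beta$ is the updated bias. The function $g$ is $\F_{i-1}$-measurable, and $\beta$ is independent of $\F_{i-1}$. If $\sigma_i=0$, then $\beta$ is deterministic and both claims are immediate. If $\sigma_i>0$, then $a_i$ depends only on $g$. Switching means $-\beta\in(\inf_Cg,\sup_Cg)$, which has conditional probability at most $\Lip(g|_F)\diam(C)/\sigma_i$.
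\end{proof}

Switches control the number of pieces through the usual subdivision. For a convex set $C$, put $\mathcal P_0=\{C\}$. Obtain $\mathcal P_i$ from $\mathcal P_{i-1}$ by splitting each member on which $i$ switches into the parts where $\eta_i\ge0$ and $\eta_i<0$.

\begin{lemma}\label{lem:cut}
If $K$ neurons switch on $C$, then $\pieces(\Rz(\widehat\Phi),C)\le|\mathcal P_H|\le2^K$.
\end{lemma}

\begin{proof}
Suppose that the members of $\mathcal P_{i-1}$ are convex and that $\varrho(\eta_1),\dots,\varrho(\eta_{i-1})$ are affine on each of them. Then so is $\eta_i$. Hence the members of $\mathcal P_i$ are convex, and $\varrho(\eta_i)$ is affine on each of them. Induction gives the first inequality. Neuron $i$ at most doubles the number of members, and changes nothing unless it switches on $C$.
\end{proof}

\subsection{Pieces after one gradient descent step}

On a segment, a neuron adds at most $a_i$ pieces on average, and it can never add more pieces than already exist. Combining the two facts controls all moments. The proof is in Appendix~\ref{app:line}.

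\begin{theorem}\label{thm:line}
Let $\kappa\subset[0,1]^d$ be a segment, $I\subset\{1,\dots,H\}$ and $M\ge0$. Put $P=2^{-|I|}\pieces(\Rz(\widehat\Phi),\kappa)$. Then, for all integers $m\ge1$ and all $x>0$,
\begin{align}
\E\big[P^m\,\one_{\{S(\kappa,I)\le M\}}\big]&\le2^{m(m-1)/2}(1+M)^m,\label{eq:mom}\\
\PP\big(S(\kappa,I)\le M\text{ and }P\ge2^x(1+M)\big)&\le2^{-x^2/2}.\label{eq:tail}
\end{align}
\end{theorem}

\begin{remark}
By \eqref{eq:AB}, the case $m=1$, $I=\emptyset$ implies \eqref{eq:old}. The estimate in \cite[Theorem~3.4]{KKP} also has a version using only the first $j'$ noise levels, and this is covered as well. Our proof bounds $|\mathcal P_i|$, so it can be stopped after layer $j'-1$. Each later hidden layer $j$ multiplies the number of intervals by at most $N_j+1\le N$. Under (A) and (B), the mean is therefore at most
\[
\Big(1+\frac{\diam(\kappa)\,c_0N^\nu}{\lambda\min_{j\le j'}\varepsilon_j}\Big)N^{L-j'} .
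\]
\end{remark}

To treat all slices at once, define for $M\ge1$ and $0<\delta<1$
\begin{equation}\label{eq:U}
U_{p,k}(M,\delta)=C_p\sqrt{1+B}\;M^k\,2^{\sqrt{2kB}},\qquad B=(p-k)\log M+\log(1/\delta).
\end{equation}

\begin{theorem}\label{thm:slices}
There are constants $C_p=(2p)^{O(p)}$, depending only on $p$, such that the following holds. For every domain $F$ of dimension $p$ and all $1\le k\le p$, $I\subset\{1,\dots,H\}$, $M\ge1$ and $0<\delta<1$,
\[
\PP\Big(S(F,I)\le M\text{ and }\pieces_k(\Rz(\widehat\Phi),F)>2^{|I|}\,U_{p,k}(M,\delta)\Big)\le\delta .
\]
\end{theorem}

The number of pieces can jump when a line is moved slightly, so Theorem~\ref{thm:line} cannot simply be applied to a net of lines. The proof, in Appendix~\ref{app:slices}, subdivides $F$ dyadically instead. A cell is no longer refined once few neurons switch on it, with a threshold that drops by $k$ per level. This drop exactly compensates for the number of cells that a slice can meet. A cell that is still being refined after $J$ levels must have accumulated about $kJ^2/2$ switches along the way, which has probability about $2^{-kJ^2/2}$.

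\subsection{Pieces throughout training}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $(\Phi_n)_{n\ge0}$ be any training sequence, $F$ a domain of dimension $p$, $1\le k\le p$ and $0<\delta<1$. With probability at least $1-\delta$, the inequality
\begin{equation}\label{eq:main}
\pieces_k(\Rz(\Phi_n),F)\le2^{|I|}\,U_{p,k}\Big(2M,\ \frac{\delta}{6n^2H^{|I|}\log^2(8M)}\Big)
\end{equation}
holds simultaneously for all $n\ge1$, all $I\subset\{1,\dots,H\}$ and all real $M\ge\max\{1,S_n(F,I)\}$. If $F$ is a segment, the function $U_{1,1}(M,\delta)$ may be replaced by $(1+M)2^{\sqrt{2\log(1/\delta)}}$.
\end{theorem}

\begin{proof}
For integers $n\ge1$, $a\ge0$ and a set $I$, let
\[
\delta_{n,a,I}=\frac{\delta}{3n(n+1)(a+1)(a+2)H^{|I|}} .
\]
These numbers sum to less than $\delta$, since $\sum_IH^{-|I|}=(1+1/H)^H<3$. Conditionally on $\Phi_{n-1}$, apply Theorem~\ref{thm:slices} with parameters $2^a$ and $\delta_{n,a,I}$. With probability at least $1-\delta$, none of the exceptional events occurs.

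Given $n$, $I$ and $M$, take $a=\lceil\log M\rceil$. Then $S_n(F,I)\le2^a\le2M$ and $a+2\le\log(8M)$. Since $U_{p,k}$ increases in its first argument and decreases in its second, \eqref{eq:main} follows. For a segment, use \eqref{eq:tail} in place of Theorem~\ref{thm:slices}.
\end{proof}

Under the hypotheses of \cite{KKP}, the result takes a simple form.

\begin{corollary}
Let $\gamma>0$ and $0<\delta<1$. The following holds with probability at least $1-\delta$. At every step $n$ at which (A), with constant $c_0^{(n)}$, and (B) are satisfied, and for every affine subspace $E$ of any dimension $k\ge1$,
\[
\pieces\big(\Rz(\Phi_n),E\cap[0,1]^d\big)\le C(d,\gamma)\Big(1+\frac{c_0^{(n)}N^\nu}{\lambda_n\hat\varepsilon}\Big)^{k+\gamma}\Big(\frac n\delta\Big)^{\gamma}.
\]
\end{corollary}

\begin{proof}
For each $k\le d$, apply Theorem~\ref{thm:main} with $F=[0,1]^d$, $I=\emptyset$ and $\delta/d$. Then use \eqref{eq:AB} and $\sqrt{1+B}\,2^{\sqrt{2kB}}=2^{o(B)}$ as $B\to\infty$.
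\end{proof}

\begin{remark}
We note three consequences of the results above.
\begin{itemize}
\item \textbf{Outliers.} One exponentially small non-zero gradient makes \eqref{eq:old} exponential. In contrast, \eqref{eq:main} stays polynomial in $N$ for fixed $p$ if the sensitivity is polynomial after discarding $O(\log N)$ neurons. Nothing is required of the discarded neurons.
\item \textbf{Waiting time.} Suppose that $S_n(\kappa,\emptyset)\le M$ for all $n\le T$, and let $h>\log(1+M)$. By \eqref{eq:tail}, the probability that one of $\Phi_1,\dots,\Phi_T$ has at least $2^h$ pieces on $\kappa$ is at most $T\,2^{-(h-\log(1+M))^2/2}$. If $M$ is polynomial in $L$, seeing $2^{cL}$ pieces even once, with constant probability, takes $2^{\Omega(L^2)}$ steps.
\item \textbf{High-dimensional inputs.} The function $U_{p,k}$ does not depend on $d$. For a given line or plane, the input dimension therefore enters only through the sensitivity.
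\end{itemize}
\end{remark}

\section{Sharpness of the main theorem}

The next theorem makes the example of Subsection~\ref{sec:example} rigorous, within Definition~\ref{def:gd} and under (A) and (B). It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d$, let $s\ge1$ be an integer, and let $0<\delta\le1$. Put
\[
\Lambda=s+\log(2/\delta),\qquad B_0=(d-k)s+\log(1/\delta).
\]
There is a perturbed gradient descent step for the square loss with the following properties, where $C'_d\ge1$ depends only on $d$.
\begin{itemize}
\item[(i)] For all values of the perturbations, (A) holds with $c_0=\nu=1$, (B) holds, and
\[
S([0,1]^d,\emptyset)\le M:=C'_d\,\Lambda^4\,2^s .
\]
\item[(ii)] With probability at least $\delta$,
\[
\pieces_k(\Rz(\widehat\Phi),[0,1]^d)\ge4^{-d}\,2^{ks}\,2^{\sqrt{2kB_0}} .
\]
\end{itemize}
\end{theorem}

For this $M$, the number $B$ in $U_{d,k}(M,\delta/2)$ equals $B_0+O_d(\log\Lambda)$. Hence $U_{d,k}(M,\delta/2)$ exceeds the lower bound in (ii) by a factor of at most $O_d(\Lambda^{4k+1})$, which is polylogarithmic in $M/\delta$.

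For $d=k=1$ and $\delta\to0$, the theorem shows that the constant $1/2$ in the exponent of \eqref{eq:tail} cannot be increased. For $k=1<d$ and $\delta=1$, it shows that \emph{for every outcome} some line carries at least $4^{-d}2^{s+\sqrt{2(d-1)s}}$ pieces. By \eqref{eq:mom}, each given line carries only $O_d(s^42^s)$ pieces on average.

The lower bound concerns one step. We do not claim that the dependence on $n$ or $I$ in \eqref{eq:main} is optimal.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

\textbf{Part 1: Moments.} Apply the subdivision of Lemma~\ref{lem:cut} to $F=\kappa$. Write $P_i=|\mathcal P_i|$ and $Y_i=P_i-P_{i-1}$. The intervals of $\mathcal P_{i-1}$ are $\F_{i-1}$-measurable, and their lengths sum to $\diam\kappa$. By Lemma~\ref{lem:one},
\begin{equation}\label{eq:incr}
0\le Y_i\le P_{i-1},\qquad \E[Y_i\mid\F_{i-1}]\le a_i .
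\end{equation}

For $z\ge1$ and $t\ge0$, define
\[
V(z,t)=\sum_{l=0}^m\pi_l\,\frac{t^l}{l!}\,z^{m-l},\qquad \pi_l=\prod_{j=m-l+1}^m(2^j-1),\qquad \pi_0=1.
\]
By convexity in $y$, we have $(z+y)^j\le z^j+(2^j-1)z^{j-1}y$ for $0\le y\le z$ and $j\ge1$. Since $\pi_{l+1}=(2^{m-l}-1)\pi_l$, this gives
\begin{equation}\label{eq:V}
V(z+y,t)\le V(z,t)+y\,\partial_tV(z,t)\qquad(0\le y\le z).
\end{equation}

Let $t_i=M-\sum_{i'\le i,\,i'\notin I}a_{i'}$, which is $\F_{i-1}$-measurable for $i\ge1$. Put
\[
Z_i=2^{-m|I\cap\{1,\dots,i\}|}\,V(P_i,t_i)\quad\text{if }t_i\ge0,\qquad Z_i=0\quad\text{otherwise.}
\]
We claim that $(Z_i)$ is a supermartingale. If $i\in I$, then $Z_i\le Z_{i-1}$, because $P_i\le2P_{i-1}$ and $V(2z,t)\le2^mV(z,t)$. If $i\notin I$ and $t_i\ge0$, then \eqref{eq:incr}, \eqref{eq:V} and the convexity of $V$ in $t$ give
\[
\E[V(P_i,t_i)\mid\F_{i-1}]\le V(P_{i-1},t_i)+a_i\,\partial_tV(P_{i-1},t_i)\le V(P_{i-1},t_{i-1}).
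\]
If $t_i<0$, then $Z_i=0\le Z_{i-1}$. This proves the claim.

As $V(z,t)\ge z^m$, the left side of \eqref{eq:mom} is at most
\[
\E Z_H\le V(1,M)=\sum_{l=0}^m\binom ml M^l\prod_{j=m-l+1}^m\frac{2^j-1}{j}\le2^{m(m-1)/2}(1+M)^m .
\]
The last step uses $1\le(2^j-1)/j\le2^{j-1}$.

\medskip\noindent\textbf{Part 2: Tail.} Take $m=\lceil x\rceil$. By Markov's inequality, the probability in \eqref{eq:tail} is at most $2^{m(m-1)/2-mx}$. The exponent equals $\frac12\big((m-x)^2-m-x^2\big)\le-x^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:slices}}\label{app:slices}

Write $\mathcal E=\{S(F,I)\le M\}$ and $D=\diam F$, and set
\[
m=\lceil2\sqrt p\,M\rceil,\qquad B'=(p-k)\log m+\log(1/\delta),\qquad
J=\Big\lceil\frac{2(p-k)}k+\sqrt{\frac{2B'}k}\,\Big\rceil .
\]
Then $\frac k2J\big(J-\frac{2(p-k)}k\big)\ge B'$, which is equivalent to
\begin{equation}\label{eq:J}
(m2^J)^{p-k}\,2^{-kJ^2/2}\le\delta .
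\end{equation}

\noindent\textbf{Part 1: Cells.} In suitable orthonormal coordinates on its affine hull, $F\subset[0,D]^p$. For $0\le t\le J$, partition $[0,D]$ into $m2^t$ intervals of equal length, closed on the left and, except for the last one, open on the right. The non-empty intersections of $F$ with products of these intervals are the \emph{cells of level $t$}. They are convex, each level refines the previous one, and their diameter is at most $2^{-t}D/(2M)$.

Every $k$-dimensional affine subspace $E$ meets at most $(pm2^t)^k$ cells of level $t$. To see this, pick a point of $E$ in each cell that it meets. Cells are distinguished by $n=p(m2^t-1)$ inequalities of the form $x_l\ge c$. Lower all thresholds $c$ slightly, so that no truth value changes at a chosen point and no chosen point lies on a threshold. The points then lie in distinct open regions of an arrangement of at most $n$ hyperplanes in $E$. Such an arrangement has at most $\sum_{l\le k}\binom nl$ open regions \cite[Section~6.1]{Mat}, and this is at most $(n+1)^k\le(pm2^t)^k$.

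\medskip\noindent\textbf{Part 2: Switches along a chain of cells.} Let $K(Q)$ be the number of neurons outside $I$ that switch on $Q$. Fix cells $Q_0\supset\dots\supset Q_J$ of levels $0,\dots,J$. We show that
\begin{equation}\label{eq:chain}
\E\Big[\one_{\mathcal E}\;2^{K(Q_J)}\,2^{\sum_{t=0}^JK(Q_t)}\Big]\le e^{(J+3)/2}.
\end{equation}
Let $X_{i,t}$ be the indicator that $i$ switches on $Q_t$. It is non-increasing in $t$, so
\begin{equation}\label{eq:W}
W_i:=2^{X_{i,J}}\,2^{\sum_{t=0}^JX_{i,t}}=1+\sum_{t=0}^J2^tX_{i,t}+2^{J+1}X_{i,J}.
\end{equation}
Lemma~\ref{lem:one} gives $\E[X_{i,t}\mid\F_{i-1}]\le2^{-t}a_i/(2M)$. Therefore
\[
\E[W_i\mid\F_{i-1}]\le1+\frac{(J+3)a_i}{2M}\le\exp\Big(\frac{(J+3)a_i}{2M}\Big).
\]
Since $W_i$ is $\F_i$-measurable and $a_i$ is $\F_{i-1}$-measurable, successive conditioning yields
\[
\E\Big[\prod_{i\notin I}W_i\,e^{-(J+3)a_i/(2M)}\Big]\le1,
\]
with the convention $e^{-\infty}=0$. On $\mathcal E$, the product of the exponential factors is at least $e^{-(J+3)/2}$. This proves \eqref{eq:chain}.

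\medskip\noindent\textbf{Part 3: Stopping.} Call a cell $Q$ of level $t$ \emph{simple} if $K(Q)\le k(J-t)$. Call a cell $Q_J$ of level $J$ \emph{exceptional} if no member of its chain $Q_0\supset\dots\supset Q_J$ is simple. In that case
\[
\sum_{t=0}^JK(Q_t)\ge\sum_{t=0}^J\big(k(J-t)+1\big)\ge\frac{kJ^2}2+J+1 .
\]
Let $X$ be the sum of $2^{K(Q)}$ over the exceptional cells. There are at most $(m2^J)^p$ cells of level $J$, and $e^{(J+3)/2}2^{-J-1}\le3$. Hence \eqref{eq:chain} gives
\[
\E[\one_{\mathcal E}X]\le3(m2^J)^p\,2^{-kJ^2/2}.
\]
By Markov's inequality and \eqref{eq:J},
\begin{equation}\label{eq:X}
\PP\big(\mathcal E\text{ and }X>3(m2^J)^k\big)\le\delta .
\end{equation}
This event does not refer to any slice.

\medskip\noindent\textbf{Part 4: Counting.} Suppose that $X\le3(m2^J)^k$, and let $E$ be any $k$-dimensional affine subspace. The simple and the exceptional cells together cover $F$. By Lemma~\ref{lem:cut} and Part~1,
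\[
2^{-|I|}\pieces(\Rz(\widehat\Phi),F\cap E)\le\sum_{t=0}^J(pm2^t)^k\,2^{k(J-t)}+X\le(J+4)(pm)^k\,2^{kJ}.
\]
Finally, we have $m\le3\sqrt p\,M$, $B'\le B+p\log(3\sqrt p)$ and
\[
kJ\le2p+\sqrt{2kB'}\le\sqrt{2kB}+2p+p\sqrt{2\log(3\sqrt p)} .
\]
The count is thus at most $U_{p,k}(M,\delta)$ for a suitable $C_p=(2p)^{O(p)}$. Together with \eqref{eq:X}, this proves the theorem. \qed

\begin{remark}
The proof uses only finitely many scales, so it also applies to biases that lie on a discrete set. Suppose that each updated bias with $\sigma_i>0$ is afterwards rounded to a nearest machine number, with error at most $\gamma_i$. The bound in Lemma~\ref{lem:one} then increases by $2\gamma_i/\sigma_i$. By \eqref{eq:W}, Theorem~\ref{thm:slices} holds for the rounded network with failure probability $\delta\exp\big(2^{J+3}\sum_{i\notin I,\,\sigma_i>0}\gamma_i/\sigma_i\big)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

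Set
\[
r=\max\Big\{0,\Big\lfloor\sqrt{2B_0/k}-d/k\Big\rfloor\Big\},\qquad h=s+r,\qquad
\Delta=\frac{2^{-s}}{16h},\qquad\varepsilon=\frac{\Delta}{54h}.
\]
Then $kh\ge ks+\sqrt{2kB_0}-2d$, so for (ii) it suffices to find a slice with $2^{kh}$ pieces. We also use
\[
\rho_t=2^{-t}\Big(1-\frac t{2h}\Big),\qquad\tau_t=\frac{2^{-t}}{2h},\qquad\text{for which}\quad\rho_0=1,\quad\rho_t=\frac{\rho_{t-1}}2-\tau_t .
\]
In Parts 1--4 we construct and analyse a network $\Psi$ with deterministic weights and biases $1+\varepsilon\theta$, where the variables $\theta$ are independent and uniform on $[-1/2,1/2]$. Part~5 obtains $\Psi$ from a gradient descent step.

\medskip\noindent\textbf{Part 1: Noisy operations.} A \emph{register} is a fixed linear combination of the outputs of one layer. Every hidden layer but the last contains a neuron with zero incoming weights, whose output is the constant $o=1+\varepsilon\theta_o$.

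Two further neurons of this kind provide a register $\omega=\theta-\theta'$, which we call a \emph{seed}. They are used for nothing else. A seed satisfies $|\omega|\le1$ and has density at least $1/2$ on $[-1/2,1/2]$.

Let $v$ be a register of the preceding layer, and let $o'$ be the constant output of that layer. Let $\alpha=v+c$ with $|c|\le1$. Assume that $|\alpha|\le2$ and that $\alpha$ is $4$-Lipschitz on $[0,1]^d$. The two neurons
\[
\phi=\varrho\big(\tfrac14(v+co')+1+\varepsilon\theta_\phi\big),\qquad
\psi=\varrho\big(\tfrac14(v+co')-o'+1+\varepsilon\theta_\psi\big)
\]
have $1$-Lipschitz preactivations, and that of $\phi$ is positive. Thus $4(\phi-o)=\alpha+e_1$ and $4\psi=\varrho(\alpha+e_2)$, with $|e_1|,|e_2|\le9\varepsilon/2$. Since $2\varrho(t)-t=|t|$,
\[
8\psi-4(\phi-o)=|\alpha+e_2|+e_2-e_1 .
\]
One layer can therefore provide a \emph{copy} $\alpha+e$ or a \emph{fold} $|\alpha+e|+e'$ as a register. The errors satisfy $|e|,|e'|\le9\varepsilon$. They do not depend on the input, and they are independent of all seeds. For a copy with $c=0$, the neuron $o'$ is not needed, so the first layer can copy the inputs.

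\medskip\noindent\textbf{Part 2: The network.} Denote the first $k$ inputs by $x_1,\dots,x_k$, and call the other $d-k$ inputs \emph{controls}. The hidden layers are as follows.
\begin{enumerate}
\item One layer copies all inputs. For each control $y$, call its copy $w_0$.
\item For $q=1,\dots,s$, one layer computes, for each control, the fold $w_q$ of $w_{q-1}-2^{-q}$. It also copies the earlier registers $w_{q'}$ and the registers holding $x_1,\dots,x_k$. Call the last copy of $x_\mu$ the register $z_{\mu,0}$.
\item For $t=1,\dots,h$, one layer computes, for each $\mu\le k$, the fold $z_{\mu,t}$ of
\[
z_{\mu,t-1}-\rho_{t-1}/2+g_{\mu,t},
\]
and copies all $w_q$. The corrections $g_{\mu,t}$ are defined below.
\item The last hidden layer is one neuron with preactivation $\frac1{4k}\sum_\mu z_{\mu,h}+1+\varepsilon\theta$. Its output weight is $1$.
\end{enumerate}

Items 1--3 use at most $3h$ layers, and each copy or fold adds an error of at most $18\varepsilon$. Hence every copy of $w_q$ is a $1$-Lipschitz function of its control $y$ alone, with
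\begin{equation}\label{eq:saw}
|w_q-2^{-q}T_q(y)|\le\Delta,\qquad\text{where}\quad T_0(y)=y,\quad T_q=|2T_{q-1}-1| .
\end{equation}
The function $T_q$ maps each dyadic subinterval of $[0,1]$ of length $2^{-q}$ affinely onto $[0,1]$.

For $t\le s$, set $g_{\mu,t}=0$. For $1\le\ell\le r$, give the pair $(\mu,s+\ell)$ the \emph{cost} $\ell$. Go through the controls in turn. To each of them, assign unassigned pairs for as long as one can be added without raising its total cost above $s$. If a pair is assigned to a control after pairs of total cost $q$, set
\[
g_{\mu,s+\ell}=4\Delta\,(2^qw_q-\tfrac12),
\]
using the register $w_q$ of that control. Note that $q+\ell\le s$. For each unassigned pair, set $g_{\mu,s+\ell}=4\Delta\,\omega$, with a new seed $\omega$ in the preceding layer.

If some pair is unassigned, then $r\ge1$ and every control carries a cost of more than $s-r$. The total unassigned cost is then at most
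\begin{equation}\label{eq:cost}
\frac{kr(r+1)}2-(d-k)(s-r)\le\frac k2\Big(r+\frac dk\Big)^2-(d-k)s\le\log(1/\delta).
\end{equation}
If no pair is unassigned, this bound holds trivially.

By Part~1, $z_{\mu,t}$ differs by a constant of modulus at most $\Delta$ from a function $\tilde z_{\mu,t}$ satisfying
\begin{equation}\label{eq:rec}
\tilde z_{\mu,0}=x_\mu,\qquad
\tilde z_{\mu,t}=\big|\tilde z_{\mu,t-1}-\rho_{t-1}/2+g_{\mu,t}+\zeta_{\mu,t}\big| .
\end{equation}
Here $\zeta_{\mu,t}$ is the sum of $z_{\mu,t-1}-\tilde z_{\mu,t-1}$ and the inner error of the current fold. These numbers satisfy $|\zeta_{\mu,t}|\le\Delta$, do not depend on the input, and are independent of the seeds.

Each $g_{\mu,t}$ depends on the input only through the controls, is bounded by $4\Delta$, and is $1/(4h)$-Lipschitz. By induction, $0\le\tilde z_{\mu,t}\le1+5t\Delta$ and $\Lip(\tilde z_{\mu,t})\le1+t/(4h)$. Together with \eqref{eq:saw}, this verifies the conditions of Part~1 layer by layer. It also shows that the last hidden preactivation is positive and $1$-Lipschitz. Thus $\Psi$ satisfies (B) for all values of the perturbations.

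\medskip\noindent\textbf{Part 3: Cancelling the noise.} We claim that, with probability at least $\delta$, the controls can be fixed so that
\begin{equation}\label{eq:good}
|g_{\mu,t}+\zeta_{\mu,t}|\le\tau_t\qquad\text{for all }\mu\le k,\ 1\le t\le h .
\end{equation}
For $t\le s$, this holds because $\Delta\le\tau_t$. For $t=s+\ell$, we have $\tau_t=8\Delta\,2^{-\ell}$.

Consider the pairs assigned to one control $y$, in the order of their assignment. Suppose that the earlier pairs have total cost $q$ and have confined $y$ to a dyadic interval of length $2^{-q}$. Initially $q=0$. Let the next pair have cost $\ell$ and error $\zeta$. Since $\frac12-\frac\zeta{4\Delta}\in[0,1]$, there is a dyadic subinterval of length $2^{-q-\ell}$ on which
\[
\Big|T_q(y)-\frac12+\frac\zeta{4\Delta}\Big|\le2^{-\ell}.
\]
On this subinterval, \eqref{eq:saw} and $q+\ell\le s$ give $|g+\zeta|\le4\Delta(2^{-\ell}+2^q\Delta)\le8\Delta\,2^{-\ell}$. The intervals are nested, so one value of $y$ serves all pairs assigned to it.

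For an unassigned pair of cost $\ell$, condition \eqref{eq:good} reads $|\omega+\zeta/(4\Delta)|\le2^{1-\ell}$. This interval for $\omega$ has its centre in $[-1/4,1/4]$, so it meets $[-1/2,1/2]$ in length at least $2^{1-\ell}$. Given all errors $\zeta$, these events are independent and have probabilities at least $2^{-\ell}$. By \eqref{eq:cost}, they all occur with probability at least $\delta$.

\medskip\noindent\textbf{Part 4: Counting pieces.} Fix the controls so that \eqref{eq:good} holds. This defines a $k$-dimensional slice, on which $\tilde z_{\mu,t}$ is a function of $x_\mu$ alone.

Suppose that $\tilde z_{\mu,t-1}$ maps an interval affinely onto $[0,\rho_{t-1}]$. By \eqref{eq:rec} and \eqref{eq:good}, the next folding point has distance at least $\rho_{t-1}/2-\tau_t=\rho_t$ from both ends of this range. So $\tilde z_{\mu,t}$ maps two subintervals with disjoint interiors affinely onto $[0,\rho_t]$. After $h$ steps there are $2^h$ such intervals for each $\mu$. Their products are $2^{kh}$ boxes in the slice.

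On the slice, $\Rz(\Psi)=\frac1{4k}\sum_\mu\tilde z_{\mu,h}(x_\mu)+\text{const}$. Cover the slice by finitely many convex sets on which this function is affine. Boundaries of convex sets are null sets, so the interior of each box meets the interior of one of these sets.

Suppose that the interior of one set $C$ meets the interiors of two boxes, whose $\mu$-th factors $Q\ne Q'$ differ. Then $\tilde z_{\mu,h}$ is affine on the projection of the interior of $C$ to the $\mu$-th axis. This projection is an open interval overlapping both $Q$ and $Q'$. Hence $\tilde z_{\mu,h}$ is affine with non-zero slope on an interval containing $Q\cup Q'$. That is impossible, since $Q$ and $Q'$ have the same image. The cover therefore has at least $2^{kh}$ members.

\medskip\noindent\textbf{Part 5: Realisation by a gradient descent step.} Let $W_1,\dots,W_L$ now denote the weight matrices of $\Psi$, and let $\one$ denote vectors of ones. For $\Gamma\ge1$, define a network $\Phi$ with one additional neuron in each hidden layer, with zero biases, and with weights
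\[
A_1=\begin{pmatrix}W_1\\0\end{pmatrix},\qquad
A_j=\begin{pmatrix}W_j&0\\v_j^T&1\end{pmatrix}\quad(1<j<L),\qquad
A_L=\begin{pmatrix}1&-\Gamma\end{pmatrix},
\]
where $v_j=(W_j^T\one-\one)/\Gamma$. Put $\beta_j=(\one^T,-\Gamma)^T$ for $j<L$, and $\beta_L=1$. Then $A_j^T\beta_j=\beta_{j-1}$ for $2\le j\le L$.

Use the single sample $(0,1/2)$, the square loss, $\lambda=1$ and $\varepsilon_j=\varepsilon$. All preactivations of $\Phi$ vanish at $0$. With the convention of \cite{KKP} recalled in Definition~\ref{def:gd}, we obtain $G_j(0)=\mathrm{Id}$, $U_j^w=0$ and $u_j^b=-\beta_j$. The step therefore leaves the weights unchanged and produces the biases $(\mathrm{Id}+\varepsilon\Theta_j^b)\beta_j$.

The original hidden neurons of $\widehat\Phi$ are exactly those of $\Psi$. Their outputs are bounded and Lipschitz on the cube, uniformly in the perturbations and in $\Gamma$. The additional neurons have biases at most $-\Gamma/2$, and $v_j\to0$ as $\Gamma\to\infty$. For large $\Gamma$, induction over the layers shows that their preactivations are negative and $1$-Lipschitz. Hence $\Rz(\widehat\Phi)=\Rz(\Psi)$ on the cube and (B) holds. With Parts 3 and 4, this proves (ii).

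All hidden bias gradients satisfy $|u_i|\ge1$, so (A) holds with $c_0=\nu=1$. The network has $O(h)$ layers of width $O(dh)$, and $h=O_d(\Lambda)$. By \eqref{eq:AB},
\[
S([0,1]^d,\emptyset)\le\sqrt d\,N/\varepsilon=O_d(h^42^s)=O_d(\Lambda^42^s),
\]
which proves (i). \qed

\end{document}
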